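# Blinded Evaluation of Surrogate-Derived Models: Nearly Parametric Inference for Almost Every Score

Claude

*Autonomous unpublished manuscript*

## Abstract

The true-positive rate, ROC curve and AUC of a surrogate-derived score pass a regression function through a hard threshold. Existing inference for such quantities restricts how the learner errs near the decision boundary, or accepts slow rates. We show that for almost every score neither is needed. We *blind* the learner by replacing a fraction of its training labels with draws from a secret covariate-dependent coin, and we remove the coin's effect after fitting. Write the score as $f+v^\top b$, where $f$ is merely measurable and $b$ collects $k\ge5$ continuous features. If a learner fits the altered labels with $L_4$ error $r$, then estimating the score costs only
$$n^{-1/2}(nr^2)^{1/(2k)}+r^2,$$
on average over the slope $v$ and the threshold. No smoothness, margin or path-regularity condition is used. The rate is optimal, and on sufficiently smooth Hölder classes it is polynomially faster than the minimax rate. When $r=o(n^{-1/4})$ we obtain Wald intervals, simultaneous ROC bands and root-$n$ AUC inference for most slopes. We also bound the Hausdorff dimension of the exceptional slopes, and prove that an equally accurate fit is less useful without blinding.

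## 1 Introduction

Scores trained on inexpensive surrogate labels are often deployed where the outcome of interest is never recorded. Shi, Liu and Zhou (2026) formulated their evaluation as a problem with three independent samples. A gold-labeled source (HL) records $(X,Y)$, a surrogate-labeled source (AL) records $(X,S)$, and the target (T) records only $X$. Both labels are binary. We write $\mathbb P_g$ and $\mathbb P_{g,n}$ for population and empirical averages in sample $g$, and $w_g$ for the target-to-source covariate density ratio.

The score is $m(x)=\mathbb E_{\rm AL}(S\mid X=x)$. The regression $M_1(x)=\mathbb E(Y\mid X=x)$ is common to HL and T. Put $M_0=1-M_1$, $p_y=\mathbb P_{\rm T}M_y$ and $H(t)=\mathbb I\{t>0\}+\frac12\mathbb I\{t=0\}$. The estimands are
$$
\tau_y(c)=\frac{\theta_y(c)}{p_y},\qquad \theta_y(c)=\mathbb P_{\rm T}\{M_yH(m-c)\},\qquad
A=\frac{\mathbb E_{\rm T\times T}[M_1(X)M_0(X')H\{m(X)-m(X')\}]}{p_1p_0}.
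$$
Here $\tau_1$ is the true-positive rate (TPR), $\tau_0$ is the false-positive rate (FPR), and $A$ is the AUC.

For smooth functionals, debiased machine learning asks only that the learners have error $o(n^{-1/4})$ (Chernozhukov et al. 2018). The squared-error remainder is then optimal in a structure-agnostic sense (Balakrishnan, Kennedy and Wasserman 2023). Threshold functionals have required much more. Shi, Liu and Zhou assume regularity along the path from $m$ to its estimate, which constrains the shape of the fitted error. Their threshold results also use sup-norm rates, and they leave simultaneous bands and data-driven thresholds open.

Related work meets the same difficulty. For Hölder-$s$ regressions, Chen and Gao (2025) prove that integrals over upper level sets cannot be estimated faster than $n^{-s/(2s+1)}$, and attain this rate by sieves under sufficient smoothness. Chen, Chen and Gao (2025) give intervals under a condition on the gradient of the fitted error. Munch and Gerds (2026) show that such functionals are not pathwise differentiable and derive a cube-root limit. Park (2024) and Whitehouse, Austern and Syrgkanis (2025) treat welfare functionals by smoothing.

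**Technical challenge.** A fitted error of size $r$ can survive debiasing at first order if it oscillates in step with the level sets of $m$. Rounding predictions to a grid produces such an error. An accuracy guarantee cannot exclude it, because the learner can read the level sets from its labels.

**Technical and practical novelty.** We hide the orientation of the level sets from the learner. Choose bounded features $b(X)\in\mathbb R^k$ and embed the score in the family
$$m=m_v=f+v^\top b. \tag{1}$$
Our bounds hold for every measurable $f$ and are averaged only over the finite-dimensional slope $v$. After blinding, the fitted error carries bounded information about $v$. Averaging over $v$ then makes thresholding behave like a twice-differentiable operation. With twenty continuous features and $r=n^{-1/4}$, the resulting rate is $n^{-0.4875}$.

The ingredients have precedents. Our averaging inequality is a weighted form of the Fourier estimate behind the projection theorems of Kaufman (1968) and Falconer (1982); see Mattila (2015). The label alteration is a form of randomized response (Warner 1965), and we use it much as max-information is used by Dwork et al. (2015). Averaging over a finite-dimensional perturbation follows prevalence (Hunt, Sauer and Yorke 1992) and smoothed analysis (Spielman and Teng 2004). For classical function estimators, Fraysse (2009) found that generic and minimax rates agree. For threshold functionals we find that they differ.

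## 2 Method

Split each sample into a training part and an evaluation part. The evaluation sizes are $n_{\rm HL}$, $n_{\rm AL}=n$ and $n_{\rm T}$, and all empirical averages refer to the evaluation parts. Scale the features so that $|b|\le1$.

**Blinded Training.** Fix $\lambda\in(0,1/2]$.

1. Draw $\zeta$ uniformly from the unit ball of $\mathbb R^k$.
2. Independently for each surrogate training record, with probability $\lambda$, replace $S$ by a Bernoulli draw with mean $\{1+\zeta^\top b(X)\}/2$.
3. Apply any regression learner to the altered records, obtaining $\hat\mu$ with values in $[0,1]$.
4. Set $\hat m=\{\hat\mu-\lambda(1+\zeta^\top b)/2\}/(1-\lambda)$.

Also fit $\hat M_1=1-\hat M_0$, $\hat w_{\rm HL}$ and $\hat w_{\rm AL}$ on the training parts. No learner sees $\zeta$, the original surrogate labels, or which labels were replaced. The function $\hat m$ takes values in $[-1,2]$ and is not clipped. Write $\delta=\hat m-m$.

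**Population Identities.** Let $Y_1=Y$ and $Y_0=1-Y$. For two functions $F$ and $\dot F$ on $\mathbb R$, define
$$
\hat\Psi_y(F,\dot F)=\mathbb P_{{\rm T},n}\{\hat M_yF(\hat m)\}
+\mathbb P_{{\rm HL},n}\{\hat w_{\rm HL}(Y_y-\hat M_y)F(\hat m)\}
+\mathbb P_{{\rm AL},n}\{\hat w_{\rm AL}\hat M_y(S-\hat m)\dot F(\hat m)\}.
$$
Let $\Psi_y^\circ$ be the same statistic with the true nuisance functions. A bar denotes the conditional mean given the training stage. Change of measure gives
$$
\begin{aligned}
\bar\Psi_y(F,\dot F)-\mathbb P_{\rm T}\{M_yF(m)\}
={}&\mathbb P_{\rm AL}\big[w_{\rm AL}M_y\{F(\hat m)-F(m)\}-\hat w_{\rm AL}\hat M_y\,\delta\,\dot F(\hat m)\big]\\
&-\mathbb P_{\rm HL}\{(\hat w_{\rm HL}-w_{\rm HL})(\hat M_y-M_y)F(\hat m)\}.
\end{aligned}\tag{2}
$$
Let $\sum'$ denote summation over odd positive integers. For $|t|<\pi$ and even $J\ge2$, we use
$$
H(t)=\frac12+\frac2\pi{\sum_j}'\frac{\sin jt}{j},\qquad
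K_J(t)=\frac2\pi{\sum_{j<J}}'\cos jt. \tag{3}
$$
The first series has uniformly bounded partial sums. The kernel $K_J$ has bandwidth $1/J$.

**TPR, FPR, and ROC.** Let $\hat p_y=\hat\Psi_y(1,0)$ and $\tilde p_y=\max\{\hat p_y,1/(2C_0)\}$, where $1/C_0$ is a lower bound on $p_y$. Define
$$\hat\theta_y(c)=\hat\Psi_y\{H(\cdot-c),K_J(\cdot-c)\},\qquad \hat\tau_y(c)=\hat\theta_y(c)/\tilde p_y .$$
Apart from the blinding and the kernel, this is the estimator of Shi, Liu and Zhou with one split.

The influence values are the summands of
$$\tilde p_y^{-1}\hat\Psi_y\{H(\cdot-c)-\hat\tau_y(c),K_J(\cdot-c)\}. \tag{4}$$
To obtain $\hat s_y^2(c)$, divide their empirical variance in sample $g$ by $n_g$ and sum over $g$. Covariances are estimated in the same way. For a finite set $\mathcal C$ of pairs $(y,c)$, let $\hat\Sigma$ be the estimated correlation matrix, and let $\hat z$ be the $1-\alpha$ quantile of $\|\mathcal N(0,\hat\Sigma)\|_\infty$. The band is
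$$\hat\tau_y(c)\pm\hat z\,\hat s_y(c),\qquad (y,c)\in\mathcal C. \tag{5}$$
For a single pair, this is the Wald interval.

**AUC.** Put $\varphi_{yj}=\mathbb P_{\rm T}(M_ye^{ijm})$ and $\hat\varphi_{yj}=\hat\Psi_y(e^{ij\cdot},ije^{ij\cdot})$. Define
$$\hat A=\frac12+\frac{2}{\pi\tilde p_1\tilde p_0}{\sum_{j<J}}'\frac{\operatorname{Im}(\hat\varphi_{1j}\hat\varphi_{0j}^*)}{j},$$
where $^*$ denotes complex conjugation. Its leading error term will be
$$\mathcal L=p_1^{-1}\Psi_1^\circ(1-\tau_0-A,\,-\tau_0')+p_0^{-1}\Psi_0^\circ(\tau_1-A,\,\tau_1'). \tag{6}$$
The standard error $\hat\sigma$ is computed from the summands of (6), after replacing $\Psi_y^\circ,p_y,A$ by $\hat\Psi_y,\tilde p_y,\hat A$ and replacing $\tau_y(t)$ by
$$\tilde\tau_y(t)=\frac12+\frac2{\pi\tilde p_y}{\sum_{j<J}}'\frac{\operatorname{Im}(\hat\varphi_{yj}e^{-ijt})}{j}.$$

## 3 Theoretical Results

Assumptions A.1 and A.2 of Appendix A are in force throughout. They require overlap, an $L_4$ error $r$ for $\hat m$, and an error $\varepsilon$ for the other fits. They also define an effective dimension $D$ for a distribution $\Pi$ of slopes. If $b(X)$ and $\Pi$ have bounded densities, then $D=k$.

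The estimators do not use $\Pi$. We write $\Pr_v$ for probability at a fixed slope, and $\mathrm E_\Pi$, $O_\Pi$, $o_\Pi$ when $v\sim\Pi$. Constants depend only on $k$, $\lambda$ and the constants in Assumption A.1. In particular, they do not depend on $f$ or on the learners. Set
$$a_n^2=n_{\rm HL}^{-1}+J/n+n_{\rm T}^{-1},\qquad \rho_n^2=n_{\rm HL}^{-1}+n^{-1}+n_{\rm T}^{-1}.$$
In limit statements, all three sample sizes tend to infinity.

### 3.1 TPR and FPR

Let $\Lambda_D(r)$ equal $r^2$ for $D>3$, $r^2\sqrt{\log(e/r)}$ for $D=3$, and $r^{(D+1)/2}$ for $1<D<3$.

**Theorem 1 (Risk with an Arbitrary Blinded Learner).** *Let $y\in\{0,1\}$.*

*(a) If $D>1$, then*
$$\mathrm E_\Pi\int_0^1\{\hat\tau_y(c)-\tau_y(c)\}^2dc\lesssim a_n^2+r^2J^{1-D}+\Lambda_D^2(r)+\varepsilon^4 .$$

*(b) If $D>4$, then for every $c\in[0,1]$,*
$$\mathrm E_\Pi\{\hat\tau_y(c)-\tau_y(c)\}^2\lesssim a_n^2+r^2J^{2-D}+r^4+\varepsilon^4 .$$

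Thus four continuous features restore the $r^2$ remainder of a smooth functional at a typical threshold. Five features restore it at any prespecified threshold.

**Bandwidth Choice.** Suppose $nr^2\ge1$. In (a), the choice $J\asymp(nr^2)^{1/D}$ gives root mean squared error of order at most
$$n^{-1/2}(nr^2)^{1/(2D)}+\Lambda_D(r)+\rho_n+\varepsilon^2 .$$
In (b), replace $D$ by $D-1$ in both the bandwidth and the first term.

### 3.2 ROC and AUC Inference

Let $s_y(c)$ be the standard deviation of (4), at a fixed slope, when all fitted quantities are replaced by their true values. Let $\sigma$ be the standard deviation of $\mathcal L$. As in Shi, Liu and Zhou, exact coverage needs a nondegenerate variance. We call a slope *$\kappa$-nondegenerate* if $\min_{\mathcal C}s_y(c)\ge\kappa a_n$ for a band, or if $\sigma\ge\kappa\rho_n$ for the AUC. A confidence set is *valid for most slopes* if, for every $\kappa>0$,
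$$\int\mathbb I\{v\text{ is }\kappa\text{-nondegenerate}\}\,\big|\Pr\nolimits_v(\text{coverage})-(1-\alpha)\big|\,\Pi(dv)\to0. \tag{7}$$
Because the absolute value is inside the integral, overcoverage at one slope cannot offset undercoverage at another.

**Theorem 2 (Wald Intervals and Simultaneous Bands).** *Suppose $J^3\le n$ and $J^3r^2\to0$.*

*(a) Let $D>3$ and $r^2+\varepsilon^2+rJ^{(1-D)/2}=o(a_n)$. Then the Wald interval for $\tau_y(c)$ satisfies (7), with the integral also taken over $c\in[0,1]$.*

*(b) Let $D>4$, let $\mathcal C$ be deterministic, and put $\ell=1+\log|\mathcal C|$ and $N=\sum_gn_g$. Suppose*
$$(r^2+\varepsilon^2+rJ^{1-D/2})\sqrt\ell=o(a_n),\qquad a_n(\ell+\log N)^4\to0 .$$
*Then the band (5) is valid for most slopes.*

Suppose the sample sizes are comparable and $r+\varepsilon=o(n^{-1/4})$. Then (a) applies with $J\asymp n^{1/(2D)}$. Part (b) applies to grids of polynomial size with $J\asymp(\sqrt n\log n)^{1/(D-1)}$.

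The band covers the grid points $(\tau_0(c),\tau_1(c))$ of the ROC curve simultaneously, and monotonicity encloses the curve between them. Its coverage guarantee therefore extends to a threshold selected after seeing the data.

**Theorem 3 (Root-$n$ AUC Inference).** *Let $D>2$, $r^2+\varepsilon^2=o(\rho_n)$ and $J\asymp\rho_n^{-1/2}/\log(1/\rho_n)$. Then $\tau_0$ and $\tau_1$ are continuously differentiable for $\Pi$-almost every slope, and*
$$\hat A-A=\mathcal L+o_\Pi(\rho_n).$$
*The interval $\hat A\pm z_{1-\alpha/2}\hat\sigma$ is valid for most slopes.*

The influence functions in $\mathcal L$ are those that Shi, Liu and Zhou derive under their pathwise expansion assumption. The next result removes $\Pi$ from the statement.

**Corollary 1 (Size of the Exceptional Set).** *Fix $f$, $M_1$ and the covariate laws, and let $b(X)$ have a bounded density under $\mathbb P_{\rm AL}$. Let $n$ run through the powers of two, with $n_{\rm HL}\asymp n_{\rm T}\asymp n$ and $r+\varepsilon\le n^{-1/4}/\log n$. Call a slope exceptional if it is $\kappa$-nondegenerate for some $\kappa>0$ and all large $n$, but coverage does not converge to $1-\alpha$.*

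*For the AUC interval, the exceptional slopes have Hausdorff dimension at most $2$. For the band with $J\asymp n^{1/6}$ and a grid of polynomial size, they have dimension at most $4$.*

Neither bound depends on $k$.

### 3.3 Optimality

Consider the following submodel, with $k\ge2$. In all three populations $X=(b,X_0)$ is uniform on the product of the unit ball and $[0,1]$, and $M_1\equiv1/2$. Let $\Pi$ be uniform on $\{1/8\le|v|\le1/4\}$. An estimator observes $2n$ surrogate-labeled records and knows everything except $f$, including $v$. For a class $\mathcal F$, define
$$\mathcal R^2(\mathcal F)=\inf_{\hat\tau}\sup_{f\in\mathcal F}\mathrm E_\Pi\int_0^1(\hat\tau-\tau_1)^2dc .$$
Define $\mathcal R_{1/2}$ likewise with squared error at $c=1/2$. Put $\mathcal F_r(f_0)=\{f:\|f-f_0\|_\infty\le r\}$.

**Theorem 4 (Exact Rates and the Value of Blinding).** *Let $n^{-1/2}\le r\le1/50$.*

*(a) For $f_0=1/3+|b|^2/4$ and every $k\ge2$,*
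$$\mathcal R\{\mathcal F_r(f_0)\}\asymp n^{-1/2}(nr^2)^{1/(2k)}+\Lambda_k(r).$$

*(b) For $k\ge5$ and $r\le n^{-1/4}$,*
$$\mathcal R_{1/2}\{\mathcal F_r(1/2)\}\asymp n^{-1/2}(nr^2)^{1/(2k-2)}.$$

*(c) Let $n$ be large, and let the estimator also receive a fit $\tilde m_v$ that may depend on $v$. For every estimator there are $f$ and fits with $\sup_v\|\tilde m_v-m_v\|_\infty\le n^{-k/(2k+2)}$ such that*
$$\big[\mathrm E_\Pi\{\hat\tau(1/2)-\tau_1(1/2)\}^2\big]^{1/2}\gtrsim n^{-1/2+1/(2k+2)}.$$

Part (a) shows that the transition at dimension three, including its logarithm, is intrinsic. Part (c) shows that averaging over slopes is not enough by itself. For $k\ge5$, a blinded fit with error $n^{-1/4}$ yields the rate $n^{-1/2+1/(4k-4)}$ for every $f$. No procedure can guarantee that rate from an unblinded fit of the same accuracy.

**Corollary 2 (The Minimax Rate Is Not Generic).** *Let $\mathcal H^s$ consist of the functions of $b$ with $\|f-1/2\|_{C^s}\le1/8$, where $s>\max\{1,(k-1)/2\}$. Then*
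$$\mathcal R(\mathcal H^s)\asymp n^{-1/2+1/(4s+2k)} .$$

The worst-case rate of Chen and Gao is $n^{-1/2+1/(4s+2)}$. Averaging over slopes and thresholds is therefore worth $(k-1)/2$ extra derivatives.

## 4 Discussion

For most linear tilts of any score, thresholding a blinded black-box fit costs little more than applying a smooth function to it. The usual $n^{-1/4}$ requirement then supports inference for TPR, FPR, the ROC curve and the AUC.

The guarantee does not certify any particular score, and worst-case lower bounds show that exceptions must exist. Scores that ignore the chosen features may be exceptional, and purely discrete covariates are not covered. The family (1) must have room to move within $[0,1]$, as it does when the score is bounded away from $0$ and $1$. The constants grow rapidly with $k$ and as $\lambda$ or the spread of $\Pi$ decreases. We have not studied finite-sample performance numerically.

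# Appendices

Appendix A lists the assumptions, and Appendix B proves the results. A norm $\|\cdot\|_q$ of a function of $X$ refers to $\mathbb P_{\rm AL}$ unless another population is indicated.

## A Formal Assumptions

**Assumption A.1 (Sampling, Overlap, and Spread).**

(a) All records are independent, and identically distributed within each source. The covariate laws and $M_1$ do not depend on $v$. For a constant $C_0$, we have $w_{\rm HL},w_{\rm AL}\le C_0$ and $p_0,p_1\ge1/C_0$.

(b) The features satisfy $|b|\le1$, and $\Pi$ is a probability measure on $\mathcal V=\{v:|v|\le1,\ 0\le m_v\le1\}$. For all $z\in\mathbb R^k$ and $t>0$,
$$\mathbb P_{\rm AL}(|b-z|\le t)\le C_0t^{d_1},\qquad \Pi(|v-z|\le t)\le C_0t^{d_2}.$$
The effective dimension is $D=d_1+d_2-k$.

The *blinded record* consists of the training covariates, the gold training labels, the altered surrogate labels, and the learners' own random seeds. Put
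$$\mathcal E=\|\hat M_1-M_1\|_4+\|\hat w_{\rm AL}-w_{\rm AL}\|_4+\|\hat M_1-M_1\|_{{\rm HL},2}+\|\hat w_{\rm HL}-w_{\rm HL}\|_{{\rm HL},2}.$$

**Assumption A.2 (Nuisance-Estimation Rates).** The fits $\hat\mu,\hat M_1\in[0,1]$ and $\hat w_g\in[0,C_0]$ are jointly measurable functions of $x$ and the blinded record. There are $r\in(0,1]$ and $\varepsilon\in[0,1]$ such that, for all $v\in\mathcal V$ and $|\zeta|\le1$,
$$\mathrm E(\|\delta\|_4^4\mid v,\zeta)\le r^4,\qquad \mathrm E(\mathcal E^4\mid v,\zeta)\le\varepsilon^4 .$$

The first bound concerns the learner's accuracy for the altered regression, which is a multiple of $m$ plus an affine function of $b$. The learners may be tailored to $f$.

## B Proofs

### B.1 Averaging and Probability Tools

**Lemma B.1 (Averaging over slopes).** *For every fixed complex function $U$ and every integer $j\ge1$,*
$$\int|\mathbb P_{\rm AL}(Ue^{ijv^\top b})|^2\,\Pi(dv)\lesssim j^{-D}\|U\|_2^2 .$$

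*Proof.* Put $\tilde U=Ue^{|b|^2/2}$ and $T(z)=\mathbb P_{\rm AL}(\tilde Ue^{ijz^\top b})$. If $G$ is standard Gaussian in $\mathbb R^k$, then $\mathbb P_{\rm AL}(Ue^{ijv^\top b})=\mathrm E_G\,T(v+G/j)$.

For $v\sim\Pi$, the density of $v+G/j$ at $z$ is
$$Cj^k\int e^{-j^2|z-v|^2/2}\,\Pi(dv)\lesssim j^ke^{-|z|^2/8}\int e^{-j^2|z-v|^2/4}\,\Pi(dv)\lesssim j^{k-d_2}e^{-|z|^2/8}.$$
The first inequality uses $|z-v|^2\ge|z|^2/2-1$. The second follows by integrating the small-ball bound.

By Jensen's inequality, it remains to show that $\int|T|^2e^{-|z|^2/8}dz\lesssim j^{-d_1}\|U\|_2^2$. For independent $X,X'\sim\mathbb P_{\rm AL}$, this integral equals
$$(8\pi)^{k/2}\,\mathbb E\big\{\tilde U(X)\tilde U(X')^*e^{-2j^2|b(X)-b(X')|^2}\big\}.$$
Apply $2|\tilde U(X)\tilde U(X')|\le|\tilde U(X)|^2+|\tilde U(X')|^2$ and $\sup_z\mathbb P_{\rm AL}e^{-2j^2|b-z|^2}\lesssim j^{-d_1}$. ∎

Taking $U=w_{\rm AL}M_ye^{ijf}$ gives
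$$\mathrm E_\Pi|\varphi_{yj}|^2\lesssim j^{-D}. \tag{B.1}$$
For $D>1$, the target score therefore has a density for almost every slope, so the tie convention does not affect the estimands. For $D>2$, the quantity
$$Q(v)=1+\sum_{y}\sum_{j\ge1}|\varphi_{yj}|$$
satisfies $\mathrm E_\Pi Q\lesssim1$. When $Q(v)$ is finite, Fourier inversion shows that the score density is at most $Q(v)$ and that each $\tau_y$ is continuously differentiable.

Put $\lambda'=\lambda/\{2(1-\lambda)\}$ and $\nu=v+\lambda'\zeta$.

**Lemma B.2 (Blinding).** *The error $\delta$ is a function of $\nu$ and the blinded record. If a random function $U$ has the same property, then for every integer $j\ge1$,*
$$\mathrm E_\Pi|\mathbb P_{\rm AL}(Ue^{ij\hat m})|^2\lesssim j^{-D}\sup_{v,\zeta}\mathrm E(\|U\|_2^2\mid v,\zeta).$$

*Proof.* Given $(v,\zeta)$, the altered labels are Bernoulli with regression
$$\mu_\nu=(1-\lambda)(f+\nu^\top b)+\lambda/2 .$$
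Hence the law of the blinded record depends only on $\nu$. Write $\mathrm E^\nu$ for expectation under this law. The identity $\delta=(\hat\mu-\mu_\nu)/(1-\lambda)$ proves the first claim.

Write $Ue^{ij\hat m}=U'e^{ijv^\top b}$, where $U'=Ue^{ij(f+\delta)}$ is again a function of $\nu$ and the record. Given $v$, the density of $\nu$ is bounded by a constant and vanishes outside the bounded set $\mathcal W=\mathcal V+\{|z|\le\lambda'\}$. By Tonelli's theorem, the left side of the claim is at most
$$C\int_{\mathcal W}\mathrm E^\nu\int|\mathbb P_{\rm AL}(U'e^{ijv^\top b})|^2\,\Pi(dv)\,d\nu .$$
In the inner integral $U'$ is fixed, so Lemma B.1 applies. ∎

**Lemma B.3 (Stability of the summands).** *Put*
$$d(F)=(\mathcal E+\|\delta\|_2)\|F\|_\infty+\|F(\hat m)-F(m)\|_2 .$$
*Given training, the $L_2$ distance between corresponding summands of $\hat\Psi_y(F,\dot F)$ and $\Psi_y^\circ(F,\dot F)$ is at most $Cd(F)$ in T and HL, and at most $Cd(\dot F)$ in AL.*

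*Proof.* First replace the bounded factors multiplying $F(\hat m)$ or $\dot F(\hat m)$ by their true values. Then replace the argument $\hat m$ by $m$. For $u\ge0$, use $\mathbb P_{\rm HL}(w_{\rm HL}^2u)\le C_0\mathbb P_{\rm T}u\le C_0^2\mathbb P_{\rm AL}u$. ∎

We quote the following from Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1; 2015, Theorems 2 and 3).

**Lemma B.4 (Gaussian maxima).** *For a $p\times p$ correlation matrix $\Sigma$, let $\Phi_\Sigma$ be the distribution function of $\|\mathcal N(0,\Sigma)\|_\infty$.*

1. *Let $Z_1,\dots,Z_N$ be independent and centered, with $\|Z_i\|_\infty\le\beta$ and $\operatorname{Cov}(\sum Z_i)=\Sigma$. The distribution function of $\|\sum Z_i\|_\infty$ is uniformly within $C\{\beta^2\log^7(3pN)\}^{1/6}$ of $\Phi_\Sigma$.*
2. *If two correlation matrices differ entrywise by at most $\Delta\le1$, then $\|\Phi_\Sigma-\Phi_{\Sigma'}\|_\infty\le C\Delta^{1/3}\log^{2/3}(3p/\Delta)$.*
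3. *$\Phi_\Sigma$ is Lipschitz with constant $C(1+\log p)^{1/2}$.*

### B.2 Proof of Theorem 1

**Step 1: Expand the conditional bias.** Define
$$U_j=w_{\rm AL}M_y(1-e^{-ij\delta})-\mathbb I\{j<J\}\,ij\delta\,\hat w_{\rm AL}\hat M_y,\qquad B_j=\mathbb P_{\rm AL}(U_je^{ij\hat m}).$$
For $c\in[0,1]$, both $|m-c|$ and $|\hat m-c|$ are smaller than $\pi$. Equations (2) and (3) and dominated convergence give
$$\bar\theta_y(c)-\theta_y(c)=\frac2\pi{\sum_j}'\frac{\operatorname{Im}(e^{-ijc}B_j)}{j}+R(c),\qquad \sup_c|R(c)|\le\mathcal E^2. \tag{B.2}$$
Similarly, $|\bar p_y-p_y|\le\mathcal E^2$.

**Step 2: Bound each frequency.** Since $|1-e^{-ix}-ix|\le\min(x^2/2,2|x|)$, for $j<J$ we have
$$\|U_j\|_2\lesssim\min(j^2\|\delta\|_4^2,\,j\|\delta\|_2)+j\mathcal E\|\delta\|_4 .$$
For $j>J$ we have $\|U_j\|_2\lesssim j\|\delta\|_2$. Each $U_j$ is a function of $\nu$ and the blinded record. Lemma B.2 and Assumption A.2 yield
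$$(\mathrm E_\Pi|B_j|^2)^{1/2}\lesssim j^{1-D/2}\big[\min(jr^2,r)+\varepsilon r+r\,\mathbb I\{j>J\}\big]. \tag{B.3}$$

**Step 3: Sum over frequencies.** Splitting the sum at $j=1/r$ shows that $\sum_jj^{-D}\min(j^2r^4,r^2)\lesssim\Lambda_D^2(r)$ for $D>1$. Parseval's identity applied to (B.2) therefore gives
$$\mathrm E_\Pi\int_0^1(\bar\theta_y-\theta_y)^2dc\lesssim\Lambda_D^2(r)+r^2J^{1-D}+\varepsilon^4. \tag{B.4}$$
For $D>4$, the series $\sum_jj^{1-D/2}$ converges. Minkowski's inequality then gives
$$\Big\{\mathrm E_\Pi\sup_{c\in[0,1]}|\bar\theta_y(c)-\theta_y(c)|^2\Big\}^{1/2}\lesssim r^2+rJ^{1-D/2}+\varepsilon^2. \tag{B.5}$$

**Step 4: Add the sampling variance.** Given training,
$$\operatorname{Var}\hat p_y\lesssim\rho_n^2,\qquad \operatorname{Var}\hat\theta_y(c)\lesssim\rho_n^2+n^{-1}\mathbb P_{\rm AL}K_J^2(\hat m-c).$$
Since $\int_{-\pi}^\pi K_J^2=2J/\pi$, the second variance integrates over $c$ to $O(a_n^2)$.

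For fixed $c$, expand the trigonometric polynomial $K_J^2$. Its coefficients are $O(J)$, and Lemma B.2 with $U=1$ gives $\mathrm E_\Pi|\mathbb P_{\rm AL}e^{ij\hat m}|\lesssim j^{-D/2}$. Hence $\mathrm E_\Pi\mathbb P_{\rm AL}K_J^2(\hat m-c)\lesssim J$ when $D>2$.

Both parts now follow from $|\hat\tau_y-\tau_y|\le2C_0(|\hat\theta_y-\theta_y|+|\hat p_y-p_y|)$. ∎

### B.3 Proof of Theorem 2

For part (a), draw $c$ uniformly along with $v$, and take $\mathcal C=\{(y,c)\}$ and $\ell=1$. All maxima below are over $\mathcal C$.

**Step 1: Pass to a conditional estimand.** Put $\bar\tau_y=\bar\theta_y/\bar p_y$. By (B.4) in part (a) and (B.5) in part (b),
$$\max|\bar\tau_y(c)-\tau_y(c)|=o_\Pi(a_n/\sqrt\ell). \tag{B.6}$$
Given training, the statistic
$$W_y(c)=\bar p_y^{-1}\hat\Psi_y\{H(\cdot-c)-\bar\tau_y(c),K_J(\cdot-c)\}$$
is a sum of independent terms with total mean zero. Let $\bar s_y(c)$ be its conditional standard deviation. When $\tilde p_y=\hat p_y$, we have $\hat\tau_y-\bar\tau_y=W_y\bar p_y/\hat p_y$.

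**Step 2: Compare the variances.** For every $c$ and $t>0$,
$$\mathbb P_{\rm T}\{H(\hat m-c)\ne H(m-c)\}\le2tQ(v)+C_0\|\delta\|_2^2/t^2 .$$
With $t=r^{2/3}$, this is $o_\Pi(1)$ uniformly in $c$. The T and HL bounds in the proof of Lemma B.3 use only the target norm of $F(\hat m)-F(m)$. So those summands of $W_y(c)$ are within $o_\Pi(1)$ of their oracle versions in $L_2$, uniformly over $\mathcal C$.

For AL, the bounds $|K_J|\lesssim J$ and $|K_J'|\lesssim J^2$ give squared distance $O_\Pi(J^2\varepsilon^2+J^4r^2)$. After division by $n$, this is $o_\Pi(a_n^2)$, because $J^2/n\le a_n$, $\varepsilon^2=o(a_n)$ and $J^3r^2\to0$. Therefore
$$\max|\bar s_y(c)-s_y(c)|=o_\Pi(a_n). \tag{B.7}$$

**Step 3: Establish conditional coverage.** There is an event $\mathcal G$, not involving the evaluation data and with probability tending to one, on which (B.6), (B.7) and $\bar p_y-p_y\to0$ hold with deterministic bounds. Condition on a point of $\mathcal G$ with a $\kappa$-nondegenerate slope. The following estimates are uniform over such points.

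We have $\bar s_y(c)\ge\kappa a_n/2$ for large $n$. One record contributes $O(a_n^2)$ to $W_y(c)$. Hence the centered terms of the vector $T=(W_y(c)/\bar s_y(c))_{\mathcal C}$ are bounded by $Ca_n/\kappa$. Let $\Sigma$ be the covariance matrix of $T$.

Bernstein's inequality and a union bound give $\|T\|_\infty=O_p(\sqrt\ell)$, and the same bound for each source's part of $T$. They also show that the sum of outer products of the centered terms is entrywise within $O_p(a_n\sqrt\ell)$ of $\Sigma$. Three changes lead from this sum to the estimated covariance:

- Centering by sample means changes the entries by $O_p(\rho_n^2\ell)$.
- Replacing $\bar\tau_y$ by $\hat\tau_y$ changes each normalized vector of terms by $O_p(\rho_n\sqrt\ell)$ in Euclidean norm.
- Replacing $\bar p_y$ by $\hat p_y$ introduces a factor $1+O_p(\rho_n)$.

Consequently,
$$\max|\hat s_y/\bar s_y-1|+\|\hat\Sigma-\Sigma\|_{\max}=O_p(a_n\sqrt\ell).$$
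Together with (B.6), this gives
$$\max\frac{|\hat\tau_y(c)-\tau_y(c)|}{\hat s_y(c)}=\|T\|_\infty+o_p(\ell^{-1/2}).$$
In part (a), the Berry–Esseen theorem shows that conditional coverage tends to $1-\alpha$. In part (b), the three statements of Lemma B.4 do so, since $a_n(\ell+\log N)^4\to0$. The integral in (7) is thus at most $o(1)$ plus the probability of $\mathcal G^c$. ∎

### B.4 Proof of Theorem 3

Differentiability was shown after (B.1). Write $\rho=\rho_n$, $\eta=r^2+\varepsilon^2$ and $\omega_j=\min(1,\varepsilon+jr)$, and let $\|Z\|_\Pi=(\mathrm E_\Pi|Z|^2)^{1/2}$. We may assume $\eta\le\rho$.

**Step 1: Expand the coefficients.** For $j<J$, write
$$\hat\varphi_{yj}=\varphi_{yj}+L_{yj}+R_{yj},\qquad L_{yj}=\Psi_y^\circ(e^{ij\cdot},ije^{ij\cdot})-\varphi_{yj}.$$
For all $j$ we have $\|L_{yj}\|_\Pi\lesssim j\rho$. By (2), the conditional mean of $R_{yj}$ is within $\mathcal E^2$ of $B_j$. Lemma B.3 bounds its conditional variance. With (B.3), this gives
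$$\|R_{yj}\|_\Pi\lesssim(1+j^{2-D/2})\eta+j\rho\,\omega_j\lesssim j\rho. \tag{B.8}$$
In particular, $\Xi_1=\sum_y\sum_{j<J}'|\hat\varphi_{yj}-\varphi_{yj}|$ satisfies $\mathrm E_\Pi\Xi_1\lesssim J^2\rho\to0$.

**Step 2: Expand the numerator.** By (3),
$$\Gamma:=p_1p_0(A-\tfrac12)=\frac2\pi{\sum_j}'\frac{\operatorname{Im}(\varphi_{1j}\varphi_{0j}^*)}{j}.$$
Let $\hat\Gamma=\tilde p_1\tilde p_0(\hat A-\frac12)$, and define
$$\Gamma_L=\frac2\pi{\sum_j}'\frac{\operatorname{Im}(L_{1j}\varphi_{0j}^*+\varphi_{1j}L_{0j}^*)}{j},\qquad \Xi_2=\rho^{-1}|\hat\Gamma-\Gamma-\Gamma_L| .$$
The difference $\hat\Gamma-\Gamma-\Gamma_L$ has four parts. Cauchy–Schwarz, (B.1) and (B.8) bound their mean absolute values as follows.

- The products of $R$ with $\varphi$ contribute $O(\eta+\rho\sum_jj^{-D/2}\omega_j)$, since $\sum_jj^{1-D}<\infty$.
- The products of $L+R$ with $L+R$ contribute $O(J^2\rho^2)$.
- The tail of $\Gamma$ contributes $O(J^{-D})$.
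- The tail of $\Gamma_L$ contributes $O(\rho J^{1-D/2})$.

Thus
$$\mathrm E_\Pi\Xi_2\lesssim\eta/\rho+\sum_jj^{-D/2}\omega_j+J^2\rho+J^{-D}/\rho+J^{1-D/2}\to0. \tag{B.9}$$

**Step 3: Identify the linear term.** When $Q(v)<\infty$, the series for $\tau_y$ and $\tau_y'$ converge uniformly on $[-1,2]$. Summing them shows that $\Gamma_L$ is the centered version of
$$p_0\Psi_1^\circ(\tfrac12-\tau_0,-\tau_0')+p_1\Psi_0^\circ(\tau_1-\tfrac12,\tau_1').$$
By (2) and Lemma B.3, $\hat p_y=\Psi_y^\circ(1,0)+o_p(\rho)$ uniformly in $v$. Since $\Gamma_L=O_\Pi(\rho)$, expansion of the ratio gives
$$\hat A-A=\frac{\Gamma_L}{p_1p_0}-(A-\tfrac12)\sum_y\frac{\hat p_y-p_y}{p_y}+o_\Pi(\rho)=\mathcal L+o_\Pi(\rho).$$

**Step 4: Studentize.** Uniformly on $[-1,2]$,
$$|\tilde\tau_y-\tau_y|+|\tilde\tau_y'-\tau_y'|\lesssim\Xi_1+\sum_{j>J}|\varphi_{yj}|+Q|\hat p_y-p_y|=o_\Pi(1).$$
For $F\in\{\tau_y,\tau_y'\}$ we also have
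$$\|F(\hat m)-F(m)\|_2\lesssim\sum_j|\varphi_{yj}|\min(1,j\|\delta\|_2)=o_\Pi(1).$$
Lemma B.3 and Markov's inequality show that the estimated and oracle influence values differ by $o_\Pi(1)$ in empirical $L_2$.

The oracle values are bounded by $CQ(v)$. Fix $q<\infty$. On $\{Q\le q,\ \sigma\ge\kappa\rho\}$, Chebyshev's inequality gives $\hat\sigma/\sigma=1+o_\Pi(1)$. The Berry–Esseen theorem gives a normal limit for $\mathcal L/\sigma$, uniformly over these slopes. Since $\Pi(Q>q)\lesssim1/q$, letting $q\to\infty$ proves (7). ∎

### B.5 Proof of Corollary 1

The exceptional set is Borel. Suppose its dimension exceeds the stated bound. Frostman's lemma (Mattila 2015) then supplies a probability measure $\Pi$ on it that satisfies Assumption A.1(b), with $D=d_2>2$ for the AUC or $D=d_2>4$ for the band. For $\Pi$-almost every $v$, we have $Q(v)<\infty$.

For the AUC, the bounds in Section B.4 give $\mathrm E_\Pi(\Xi_1+\Xi_2)\lesssim(\log n)^{-2}$. This is summable over powers of two. Hence $\mathrm E_v(\Xi_1+\Xi_2)\to0$ for $\Pi$-almost every $v$. Steps 3 and 4 of that section apply at each such fixed slope with $Q(v)<\infty$.

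For the band, (B.5) bounds $\mathrm E_\Pi\sup_c|\bar\theta_y-\theta_y|\sqrt\ell/a_n$ by a negative power of $n$. Hence (B.6) holds in $\Pr_v$-probability for $\Pi$-almost every $v$. The rest of Section B.3 uses only nondegeneracy, $Q(v)<\infty$ and Assumption A.2.

In both cases coverage converges at $\Pi$-almost every exceptional slope, which is a contradiction. ∎

### B.6 Proof of Theorem 4 and Corollary 2

**Step 1: Upper bounds.** The other nuisances are known, so we may take $\varepsilon=0$ and $n_{\rm HL}=n_{\rm T}=n$. Use $n$ surrogate records for training. On $\mathcal F_r(f_0)$, subtract $(1-\lambda)f_0+\lambda/2$ from the altered labels and regress on $b$, using the known matrix $\mathbb P_{\rm AL}bb^\top$. Add the offset back and clip to $[0,1]$. The sup-norm error has fourth moment $O\{(r+n^{-1/2})^4\}$. Theorem 1 gives the upper bounds in (a) and (b).

On $\mathcal H^s$, the altered regression lies in a fixed Hölder ball. Use a local polynomial fit with the known design Gram matrix and bandwidth $h=n^{-1/(2s+k)}$. It has pointwise bias $O(h^s)$ and fourth central moment $O\{(nh^k)^{-2}\}$, so we may take $r\asymp h^s$. Apply Theorem 1(a) with $J\asymp1/h$. The condition on $s$ gives $\Lambda_k^2(r)\lesssim(nh)^{-1}$, which proves the upper bound in Corollary 2.

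For the lower bounds, we place priors on $f$ that do not depend on $v$, and bound the Bayes risk at each $v$. All regressions below stay in $[1/8,7/8]$. The Kullback–Leibler divergence between two data laws is therefore $O(n\|f-f'\|_2^2)$. If a fair bit selects one of two laws with divergence at most $K$, its expected posterior variance is at least $e^{-K}/8$. This follows from Tsybakov (2009, Lemma 2.6).

**Step 2: Independent cells.** Place $\asymp h^{-k}$ disjoint cubes of side $h$ in the unit ball. Let $\chi_l$ be a fixed nonzero smooth bump with values in $[0,1]$, rescaled to cube $l$. Take
$$f=f_0+\beta\sum_l\xi_l\chi_l,\qquad n\beta^2h^k\le1,$$
with independent fair bits $\xi_l\in\{0,1\}$.

The curve $\tau_1$ equals a fixed curve plus $\sum_l\xi_l\Delta_l$. Each $\Delta_l$ has integral $\beta\,\mathbb P_{\rm T}\chi_l\asymp\beta h^k$ and is supported on an interval of length $O(h+\beta)$. By Cauchy–Schwarz, $\int\Delta_l^2\gtrsim\beta^2h^{2k}/(h+\beta)$.

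The likelihood factors over the cubes, so the bits are independent under the posterior. Each has expected posterior variance bounded below. Hence
$$\mathcal R^2\gtrsim\beta^2h^k/(h+\beta). \tag{B.10}$$
For Corollary 2, take $f_0=1/2$, $h\asymp n^{-1/(2s+k)}$, and $\beta$ a small multiple of $h^s$.

For (a), take $\beta=r$ and $h$ a small multiple of $(nr^2)^{-1/k}$. If $r\le h$, then (B.10) gives $\mathcal R^2\gtrsim r^2h^{k-1}\asymp n^{-1}(nr^2)^{1/k}$. If $r>h$, then $r^2h^{k-1}\le r^{k+1}$, and the next step supplies the bound.

**Step 3: Undetectable oscillations.** Divide $[0,1]$ into $q$ equal intervals. On each, let $\varsigma$ equal an independent fair sign on the left half and the opposite sign on the right half. Take $f=f_0+r\,\xi(b)\varsigma(X_0)$, where $\xi$ has values in $\{0,1\}$.

Put $m^0=f_0+v^\top b$ and $V(t)=\frac12\{H(t+r)+H(t-r)\}-H(t)$. For every choice of signs,
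$$\tau_1(c)=\mathbb P_{\rm T}H(m^0-c)+\mathbb P_{\rm T}\{\xi\,V(m^0-c)\}.$$
Unless two observations share an interval, the data averaged over the signs have the same law as under $f_0$. Let $q\to\infty$. It follows that $\mathcal R^2$ is at least the prior variance of $\tau_1$, integrated over $c$ and $v$, for any prior on $\xi$.

First let $\xi$ consist of independent fair bits on $\asymp r^{-k}$ disjoint cubes of diameter $r/2$. We have $|\nabla m^0|\le1$, and $V=1/2$ on $(-r,0)$. So each bit changes $\tau_1$ by $\asymp r^k$ on an interval of length at least $r/2$. This gives $\mathcal R^2\gtrsim r^{k+1}$.

Next let $\xi\equiv0$ or $\xi\equiv1$ with equal probability. The two values of $\int_0^12c\,\tau_1(c)\,dc=\mathbb P_{\rm T}m^2$ differ by $r^2$. This gives $\mathcal R^2\gtrsim r^4$.

When $k=3$, the same pair gives more. Since $m^0=\frac13-|v|^2+|b+2v|^2/4$,
$$\mathbb P_{\rm T}(m^0\le\tfrac13-|v|^2+x)=8x^{3/2},\qquad 0\le x\le1/16 .$$
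At $c=\frac13-|v|^2+x$ with $r\le x\le1/16-r$, the two curves therefore differ by at least $3r^2(x+r)^{-1/2}$. Integration gives $\mathcal R^2\gtrsim r^4\log(e/r)$. This completes (a).

**Step 4: Slabs in every direction.** Let $n^{-1/2}\le\varrho\le\min\{n^{-1/(k+1)},1/50\}$. For a small constant $c_1$, set
$$h=(n\varrho^2)^{-1/(k-1)}\in[\varrho,1],\qquad \beta=c_1\varrho h^{(k-2)/2}=c_1(nh)^{-1/2}.$$
Choose a maximal $h$-separated set of unit vectors $u_l$, and put $T_l=\{b:|u_l^\top b|\le2h\}$. Each slab has probability $O(h)$. A point with $|b|\ge1/2$ lies in $O(h^{2-k})$ slabs, because the corresponding $u_l$ lie in an equatorial band of width $O(h)$.

Let $\xi_l$ be independent fair signs, and let $z$ be independent and uniform on $[-\varrho/2,\varrho/2]$. Define
$$f=\tfrac12+z+\operatorname{clip}\Big(\beta\sum_l\xi_l\mathbb I_{T_l}\Big),$$
where clipping is to $[-\varrho/4,\varrho/4]$. Then $f\in\mathcal F_\varrho(1/2)$.

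Fix $v$ and choose $l$ with $|u_l-v/|v||\le h$. Reveal $z$ and all signs except $\xi_l$. The two remaining regressions $m^+\ge m^-$ have divergence $O(n\beta^2h)=O(1)$.

The set $E=\{|v^\top b|\le\varrho/8,\ |b|\ge1/2\}$ lies in $T_l$ and has probability $\gtrsim\varrho$. At each $b\in E$, the sum over the other slabs has variance $O(c_1^2\varrho^2)$. For small $c_1$, Chebyshev's inequality shows that, with probability at least $1/2$, clipping is inactive at $b$ for both values of $\xi_l$. In that case $m^-(b)<1/2<m^+(b)$ with probability $2\beta/\varrho$ over $z$.

Integrating over $E$ shows that the expected gap between the two values of $\tau_1(1/2)$ is $\gtrsim\beta$. By the two-point bound and Jensen's inequality, the Bayes risk is $\gtrsim\beta^2$. Taking $\varrho=r$ proves (b).

For (c), take $\varrho=n^{-1/(k+1)}$, so that $\beta=c_1n^{-k/(2k+2)}$. Let $\tilde m_v$ be $m_v$ with $\xi_l$ replaced by zero. It is within $\beta$ of $m_v$ and is a function of the revealed variables, so the same Bayes bound holds. Some realization of $z$ and the signs then gives the required $f$ and fits. ∎
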